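# Verifying versus Estimating: Tight Sample Bounds for Auditing Differential Privacy on Finite Output Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box audits of differential privacy usually estimate a divergence, although they only need to compare it with a claim. We determine how much cheaper the comparison is, for a mechanism with $k$ possible outputs on a fixed pair of neighboring datasets. Distinguishing $(\epsilon,\delta)$-privacy from a violation of $(\epsilon+\gamma,\delta+\eta)$-privacy takes

$$\Theta\left(\frac{\delta}{\eta^2}+\frac{e^\epsilon k}{\eta\log k}\Big(1+\frac{1}{(\eta+\gamma)\ell^2}\Big)\right)\ \text{runs},\qquad \ell=\min\{\log k,\ \log(2+\eta/\delta)\}.$$

The upper bound holds for all $\epsilon\ge0$ and $\gamma,\eta\le1$. The lower bound also assumes that $\epsilon$ is bounded away from zero, $\delta\le1/2$, $\eta$ is small and $k$ is large. In this range, verifying pure privacy with $\gamma=0$ is cheaper than estimation by a factor of order $\min\{1/\eta,\log^2k\}$, and the saving disappears once $\delta\ge\eta$. The optimal tester uses a witness function that is nonnegative only in expectation.

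For pure privacy with $\epsilon$ polynomially small in $k$ and $\eta$ proportional to $\epsilon$, we find infinitely many phase transitions. Away from the thresholds the cost is $\Theta(k^{1-1/(2j)}/\epsilon^2)$, where the integer $j$ is determined by $\eta/\epsilon$.

## 1 Introduction

A proof of differential privacy (DP) protects users only if the deployed code matches the analyzed algorithm. Black-box auditing checks this by running the code on neighboring datasets and comparing the outputs. Its main cost is the number of runs.

DP-Auditorium, the library of Kong, Muñoz Medina, Ribero and Syed [1], rests on the observation that an auditor does not need the exact divergence between two output distributions. Its function-based testers learn a witness on one sample and evaluate it on another. They rarely reject a private mechanism, but they may accept a non-private one. A test with both guarantees is harder to obtain. For $k$ outputs, fixed $\epsilon$ and accuracy $\eta$ in $\delta$, Gilbert and McMillan [2] placed its cost between $\max\{k^{1-o(1)},\eta^{-2}\}$ and $k/\eta^2$. The best upper bound we know, $k/(\eta^2\log k)$, comes from estimating the divergence after all [3].

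This leaves open whether verifying a privacy claim is really easier than estimating the privacy loss. We answer the question by finding the sample complexity of verification up to constant factors, when $\epsilon$ is bounded away from zero.

### 1.1 Contributions

- We introduce SignTester, which attains the bound in the abstract for all $\epsilon\ge 0$ and $\gamma,\eta\le1$ (Theorem 4.1). It splits the runs into $O(\log k)$ batches, records for each output which dataset produced it more often, and combines these signs through a Chebyshev polynomial.

- We prove a matching lower bound for every tester when $\epsilon$ is bounded away from zero, $\delta\le1/2$, $\eta$ is small and $k$ is large (Theorem 5.1). No relation between $k$ and $\eta$ is assumed. Table 1 lists three cases.

- We show that pure DP behaves differently when $\epsilon$ is polynomially small in $k$ (Theorem 6.1). A quadratic statistic is optimal, at cost $\sqrt k/\epsilon^2$, when $\eta/\epsilon$ is a constant above $(\sqrt2-1)/2$. Below that value every tester needs $\Omega(k^{3/4}/\epsilon^2)$ runs, and infinitely many further jumps follow.

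| Claim | Slack in $\epsilon$ | Order of the number of runs |
|---|---|---|
| $\delta\ge\eta$ | none | $k/(\eta^2\log k)$ |
| $\delta\le\eta/k$, including pure DP | none | $k/(\eta\log k)+k/(\eta^2\log^3k)$ |
| any $\delta\le1/2$ | constant | $k/(\eta\log k)+\delta/\eta^2$ |

*Table 1: Consequences of Theorems 4.1 and 5.1 for fixed $\epsilon>0$.*

Section 2 defines the problem, and Sections 3 and 4 present the tester. Section 5 gives the lower bound and Section 6 treats small $\epsilon$. Proofs are in the appendix.

### 1.2 Related work

**Privacy testing literature.** The closest works are [2] and [3]. Our problem with $\gamma=0$ is the two-dataset, no-information problem of [2]. Liu and Oh [3] showed that, for fixed $\epsilon$, estimating the hockey-stick divergence takes $\Theta(k/(\eta^2\log k))$ samples when this number is polynomial in $k$. The first row of Table 1 matches their rate. Recent work develops kernel tests [4], sequential tests for $f$-DP [5] and audits of Rényi DP [6]. To our knowledge, none of it determines the sample complexity studied here.

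**Distribution testing literature.** At $\epsilon=\gamma=0$ our problem is tolerant closeness testing, characterized up to logarithmic factors in [7]. In Gaussian models, testing positivity is known to be as hard as estimation up to logarithmic factors [8, 9]. Our results identify the corresponding factors for DP, and their dependence on $\delta$.

We borrow several tools. The duality between polynomial approximation and moment matching goes back to [10], where even powers also play a special role, as they do in Theorem 6.1. Chebyshev polynomials are used for support size in [11, 12], and Lemma 5.3 is a variant of the construction of Wu and Yang [11]. Factoring $x-y$ through $\sqrt x\pm\sqrt y$ is an idea of Jiao, Han and Weissman [13]. The main new ingredients are the witness built from signs and the asymmetric moment matching of Lemma 5.4.

## 2 Preliminaries

**Notation.** Logarithms are natural, $x_+=\max\{x,0\}$, and $T_m$ is the Chebyshev polynomial of degree $m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. We set

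$$L=\log k,\qquad \ell=\min\{L,\log(2+\eta/\delta)\},$$

with $\ell=L$ when $\delta=0$.

Fix two neighboring datasets. Let $P=(p_i)$ and $Q=(q_i)$ be the output distributions of the mechanism on them, both supported on $[k]$.

**Definition 2.1.** The hockey-stick divergence and its symmetrization are

$$H_\epsilon(P\|Q)=\sum_i(p_i-e^\epsilon q_i)_+,\qquad \bar H_\epsilon=\max\{H_\epsilon(P\|Q),H_\epsilon(Q\|P)\}.$$

The pair is $(\epsilon,\delta)$-DP if $\bar H_\epsilon\le\delta$. Pure DP is the case $\delta=0$.

**Definition 2.2.** A tester receives $n$ independent samples from each of $P$ and $Q$. It must accept with probability at least $2/3$ if $\bar H_\epsilon\le\delta$, and reject with probability at least $2/3$ if $\bar H_{\epsilon+\gamma}>\delta+\eta$. We write $n^*$ for the least $n$ for which a tester exists.

An auditor that chooses adaptively between the two datasets, with at most $n$ runs in total, can be simulated from $n$ samples of each. Our lower bounds therefore cover it.

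## 3 Testing Framework

Our tester follows the train-then-evaluate pattern of [1].

> **Algorithm 1: Signed-witness test**
>
> **Inputs:** a training procedure, a sample size $N$, a multiplier $\kappa\ge e^\epsilon$ and a threshold $\tau$.
>
> 1. Train a function $w:[k]\to\mathbb R$ on samples from $P$ and $Q$.
> 2. Draw $N$ fresh samples from each, with empirical distributions $\hat p$ and $\hat q$.
> 3. Reject if $Z=\sum_iw(i)(\hat p_i-\kappa\hat q_i)$ exceeds $\tau$.
> 4. Repeat with $P$ and $Q$ exchanged, and accept if neither round rejects.

The hockey-stick tester of [1] takes $w$ to be a classifier, with values in $\{0,1\}$. Less is needed to control the mean of $Z$. If $0\le\mathbb Ew(i)\le A$ for every $i$, then $\mathbb EZ\le A\,H_\epsilon(P\|Q)$.

This gives two freedoms. The realized witness may be large and negative, provided its fluctuations average out over the $k$ outputs. Its mean may also exceed $1$ by about $\eta/\delta$. The second freedom is not available to an estimator, and it produces the factor $\ell^2$.

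## 4 Implementation of the Framework

**Theorem 4.1.** For all $k\ge2$, $\epsilon\ge0$, $\delta,\gamma\in[0,1]$ and $\eta\in(0,1]$,

$$n^*\lesssim\frac{\delta}{\eta^2}+\frac{e^\epsilon k}{\eta L}\Big(1+\frac1{(\eta+\gamma)\ell^2}\Big).\tag{1}$$

### 4.1 The witness polynomial

Let $c_0\le1/10$ be a small absolute constant, and put

$$m=\max\{1,\lfloor c_0\ell\rfloor\},\qquad D=\lceil c_0L/m\rceil,\qquad d=16Dm.$$

Then $m\asymp\ell$ and $d\asymp L$. Define

$$f(z)=\frac{\int_0^z(T_{2D-1}(t)/t)^4\,dt}{\int_0^1(T_{2D-1}(t)/t)^4\,dt},\qquad S(x,y)=f\Big(\frac{\sqrt x-\sqrt y}2\Big)f\Big(\frac{\sqrt x+\sqrt y}2\Big),$$

$$G(s)=\frac{1+s}{2}\Big(\frac{T_m(1+s)-1}{m^2s}\Big)^2.$$

Since $f$ is an odd polynomial, $S$ is even in each of $\sqrt x$ and $\sqrt y$. Hence $G(S(x,y))=\sum_{a,b}c_{ab}x^ay^b$ is a polynomial, of total degree at most $d$.

The function $S$ approximates the sign of $x-y$. Composing with $G$ makes the transition $m^2$ times sharper, at the price of an overshoot $e^{O(m)}$ on the side $x>y$.

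### 4.2 SignTester

Let $C_1$ be a large absolute constant, and set

$$g=e^{\gamma+\eta/4}-1,\qquad a_j=1+jg/3,\qquad R=\sqrt{\log(400k)},$$

$$\beta=\frac1L+\frac1{gL\ell^2},\qquad n=\frac{C_1k\beta}{\eta},\qquad \lambda_i=np_i,\qquad \mu_i=ne^\epsilon q_i.$$

Note that $g\asymp\eta+\gamma$ and $g\le3$. Drawing a Poisson number of samples makes the counts of different outputs independent Poisson variables.

> **Algorithm 2: SignTester**
>
> 1. Obtain counts $X_i\sim\mathrm{Poi}(\lambda_i)$ and $Y_i\sim\mathrm{Poi}(\mu_i)$. Let
> $$V=\{i:\sqrt{X_i}-\sqrt{a_2Y_i}>3R\},\qquad U=\{i\notin V:\sqrt{X_i}-\sqrt{a_3Y_i}\ge-3R\}.$$
> 2. For $t=1,\dots,d$, obtain fresh counts $X_i^t\sim\mathrm{Poi}(\lambda_i/d)$ and $Y_i^t\sim\mathrm{Poi}(a_3\mu_i/d)$.
> 3. Set $w=1$ on $V$ and $w=0$ outside $V\cup U$. For $i\in U$, set
> $$w(i)=\sum_{a,b}c_{ab}\prod_{t\le a}\mathbf 1[X_i^t>Y_i^t]\prod_{a<t\le a+b}\mathbf 1[X_i^t<Y_i^t].$$
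> 4. Use steps 1–3 as the training procedure in Algorithm 1, with $N=\lceil e^\epsilon n+C_1\delta/\eta^2\rceil$, $\kappa=a_1e^\epsilon$ and $\tau=\delta+\eta/4$.

Call step 1 *accurate* if $|\sqrt{X_i}-\sqrt{\lambda_i}|\le R$ and $|\sqrt{Y_i}-\sqrt{\mu_i}|\le R$ for all $i$. The next lemma says that the witness misses only $O(\beta)$ expected counts of violation per output.

**Lemma 4.2.** Condition on an accurate step 1. For every $i\in U$ we have $|w(i)|\lesssim k^{1/4}$, $\;0\le\mathbb Ew(i)\le16^{m-1}$, and

$$(\lambda_i-a_1\mu_i)\,\mathbb Ew(i)\ge(\lambda_i-a_3\mu_i)_+-O(\beta).$$

The implied constants do not depend on $C_1$.

## 5 Lower Bounds

**Theorem 5.1.** For every $\epsilon_0>0$ there are $c,\eta_0>0$ and $k_0$ with the following property. If $\epsilon\ge\epsilon_0$, $\gamma\in[0,1]$, $\delta\in[0,1/2]$, $\eta\in(0,\eta_0]$ and $k\ge k_0$, then $n^*$ is at least $c$ times the right side of (1).

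The proof draws the expected counts $(\lambda,\mu)$ of each output from one of two priors. Let $J=\lceil400L\rceil$ and $\xi=(\lambda-e^\epsilon\mu)_++(\mu-e^\epsilon\lambda)_+$.

**Lemma 5.2.** For every $c_1>0$ there is $c_2>0$ such that the following holds for large $k$, $\delta\le1/2$ and $\eta\le1/4$. Let $\rho>0$, and let $\Pi_0,\Pi_1$ be finitely supported laws of $(\lambda,\mu)\in[0,\infty)^2$ such that:

- (a) their moments agree up to total degree $J$;
- (b) for some $\lambda_*,\mu_*>0$, we have $(\lambda-\lambda_*)^2/\lambda_*+(\mu-\mu_*)^2/\mu_*\le32L$ on both supports;
- (c) $\Pi_1(\lambda-e^{\epsilon+\gamma}\mu\ge\rho)\ge c_1$ and $\mathbb E_1(\lambda+\mu)\le c_2\rho/\eta$;
- (d) either $\Pi_0(\xi>0)\le0.01/k$ or $\mathbb E_0\xi\le c_2\rho\min\{1,\delta/\eta\}$.

Then $n^*\ge c_2k\rho/\eta$.

The two terms of (1) that involve $k$ come from the following two constructions.

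**Lemma 5.3.** Let $a=1/(64J^2)$. There are finitely supported laws $\pi_0$ on $[a,1]$ and $\pi_1$ on $[0,1]$, with the same first $J$ moments, such that $\pi_1(\{0\})\ge1/16$ and $\mathbb E_1z\le16a$.

**Lemma 5.4.** Let $2\le m\le d$ be any integers, and let $z_0=1/(dm)$. There are finitely supported laws $\pi_0,\pi_1$ on $[-1,1]$, with the same first $d$ moments, such that

$$\pi_1(\{z_0\})\gtrsim1,\qquad \mathbb E_1z^2\lesssim(m/d)^2,\qquad \pi_0(z>0)\lesssim e^{-m},\qquad \mathbb E_0z_+\lesssim e^{-m}z_0.$$

Positive values of $z$ will correspond to violations. Lemma 5.4 says that making the violation under $\pi_0$ smaller by a factor $e^m$ costs only a factor $m$ in the violation under $\pi_1$.

## 6 The High Privacy Regime

In the experiments of [1], the relative performance of the testers changes between $\epsilon=1$ and $\epsilon=0.01$. We show that the optimal sample complexity also changes form when $\epsilon$ is small. In particular, Theorem 5.1 needs an assumption on $\epsilon$.

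Let $r_j$ be the infimum of the numbers $c$ for which some $b\in\mathbb R$ and some polynomial $\varphi$ of degree at most $2j$ satisfy

$$\varphi(z)\ge(z-1)_+\ \text{ on }\mathbb R,\qquad \varphi(z)\le c+bz\ \text{ on }[-1,1].\tag{2}$$

This sequence is nonincreasing, and $r_0=\infty$.

**Theorem 6.1.** Let $\delta=\gamma=0$.

1. We have $r_1=(\sqrt2-1)/2$ and $r_j\asymp j^{-2}$.
2. Fix $j\ge1$ and $r\in(r_j,r_{j-1})$. For large $k$, $0<\epsilon\le k^{-1/(4j)}/\sqrt L$ and $\eta=r\epsilon$,
$$n^*\asymp k^{1-1/(2j)}/\epsilon^2,$$
with constants depending on $j$ and $r$.
3. There is an absolute $c>0$ such that $n^*\asymp k/(\eta^2L^3)$ for large $k$, $0<\epsilon\le1$ and $0<\eta\le c\epsilon/L^2$.

By part 1, infinitely many of the intervals in part 2 are nonempty. The tester for the $j$-th interval estimates a polynomial of degree $2j$ in $P-Q$. For $j=1$ this amounts to a squared maximum mean discrepancy with a learned diagonal kernel.

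## 7 Conclusion

We have determined the number of runs needed to verify an $(\epsilon,\delta)$ claim on $k$ outputs, in the range of Theorem 5.1. The saving over estimation is governed by the ratio $\eta/\delta$ and by the slack in $\epsilon$. The cost remains within logarithmic factors of linear in $k$, even for pure DP with constant slack.

Our results concern one pair of datasets, so they complement the dataset finders of [1]. The constants are large, and we have not evaluated SignTester empirically. Theorem 6.1 covers only part of the regime $\epsilon\to0$, and a formula for all of it remains open.

## A Auxiliary facts and proofs

### A.1 Standard facts

**(F1) Poisson tails.** If $X\sim\mathrm{Poi}(\lambda)$, then $\Pr[|\sqrt X-\sqrt\lambda|>R]\le2e^{-R^2}$. This follows from Chernoff's bound and $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$.

**(F2) Polynomial inequalities.** Let $p$ have degree at most $d$, with $|p|\le1$ on $[-1,1]$. Then:

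- $|p'|\le d^2$ on $[-1,1]$ (Markov);
- $|p(1+x)|\le T_d(1+x)\le e^{d\sqrt{2x}}$ for $x\ge0$ (Chebyshev);
- $|p(z)|\le e^{d|z|}$ for complex $z$ (Bernstein's ellipse inequality).

By Cauchy's estimate at radius $2$, the absolute values of the coefficients of $p$ sum to at most $2e^{2d}$.

**(F3) A localized polynomial.** For odd $s$, let $h_s(z)=T_s(z)/(sz)$. Then $|h_s(z)|\le\min\{1,1/(s|z|)\}$ on $[-1,1]$, and $|h_s(z)|\ge2/\pi$ for $|z|\le1/s$. Both follow from $|T_s(z)|=|\sin(s\arcsin z)|$.

**(F4) Duality.** Let $\omega\ge1$ be a function on a compact interval $I$. Suppose that every polynomial $p$ of degree at most $d$ with $|p|\le\omega$ on $I$ has $|p(z_0)|\le C$. By finite-dimensional separation, there is a finitely supported signed measure $\nu$ on $I$ with $\int\omega\,d|\nu|\le2C$ and $\int p\,d\nu=p(z_0)$ for all $p$ of degree at most $d$.

Taking $p=1$ shows that $\nu^+$ has the same mass as $\nu^-$ plus a unit atom at $z_0$. This mass lies in $[1,2C]$. Normalizing these two measures gives laws $\pi_0$ and $\pi_1$, respectively, with the same first $d$ moments.

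**(F5) Poisson mixtures.** Let $\mathsf P_u$ be the product Poisson law with mean vector $u$. Fix a positive vector $u^*$ and put $\phi(u)_i=(u_i-u^*_i)/\sqrt{u_i^*}$. Direct summation gives

$$\sum_x\frac{\mathsf P_u(x)\mathsf P_{u'}(x)}{\mathsf P_{u^*}(x)}=e^{\langle\phi(u),\phi(u')\rangle}.$$

Suppose two priors on $u$ agree in all moments up to degree $J$ and have $\|\phi\|^2\le M$ on their supports. Expanding the exponential, their mixtures $\mathsf M_0,\mathsf M_1$ satisfy

$$\sum_x\frac{(\mathsf M_0(x)-\mathsf M_1(x))^2}{\mathsf P_{u^*}(x)}=\sum_{l>J}\frac{\|\mathbb E_0\phi^{\otimes l}-\mathbb E_1\phi^{\otimes l}\|^2}{l!}\le4\sum_{l>J}\frac{M^l}{l!}.\tag{3}$$

### A.2 The upper bound

**Lemma A.1.** Let $X\sim\mathrm{Poi}(a)$ and $Y\sim\mathrm{Poi}(b)$ be independent, with $s=a+b>0$. Put $x=\Pr[X>Y]$ and $y=\Pr[X<Y]$. Then $x-y$ has the sign of $a-b$, and

$$|x-y|\gtrsim\min\Big\{1,|a-b|,\frac{|a-b|}{\sqrt s}\Big\},\qquad |\sqrt x-\sqrt y|\gtrsim\min\Big\{1,\frac{|a-b|}{\sqrt s}\Big\}.$$

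*Proof.* By symmetry and continuity, assume $a>b>0$. Let $\Delta=X-Y$ and $h=\frac12\log(a/b)$, so that $h\ge\tanh h=(a-b)/s$. Since $\Pr[\Delta=l]=(a/b)^l\Pr[\Delta=-l]$,

$$x-y=\mathbb E\tanh(h|\Delta|).$$

If $s\le1$, then $\Pr[|\Delta|\ge1]\ge se^{-s}$, so $x-y\ge(a-b)/e$.

If $s>1$, then $\mathbb E\Delta^2=s+(a-b)^2$ and $\mathbb E\Delta^4\le8((a-b)^4+3s^2+s)\le32(\mathbb E\Delta^2)^2$. The Paley–Zygmund inequality gives $\Pr[\Delta^2\ge s/2]\ge1/128$. Hence $x-y\gtrsim\min\{1,(a-b)/\sqrt s\}$.

In both cases the second bound follows from $\sqrt x+\sqrt y\le\sqrt{2\min\{1,s\}}$. ∎

**Proof of Lemma 4.2.** We drop the index $i$.

*Bounds on $G$.* For $s\in[-1,0)$, Markov's inequality and $|T_m|\le1$ give

$$0\le G(s)\le(1-|s|)\min\{1,4/(m^4s^2)\}.\tag{4}$$

The Taylor coefficients of $T_m$ at $1$ are nonnegative, with $T_m'(1)=m^2$ and $T_m''(1)=m^2(m^2-1)/3$. Also $T_1(2)=2$ and $T_m(2)\le4^m$. So for $s\in[0,1]$,

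$$\tfrac12\max\{1+s,\ 1+m^2s/3\}\le G(s)\le G(1)\le16^{m-1}.\tag{5}$$

Let $x=\Pr[X^t>Y^t]$, $y=\Pr[X^t<Y^t]$ and $S=S(x,y)\in[-1,1]$. The batches are independent, so $\mathbb Ew=G(S)\in[0,16^{m-1}]$.

*Size of $w$.* By (F2), the absolute coefficient sums of $f$ and $G$ are $e^{O(D)}$ and $e^{O(m)}$. Such sums are submultiplicative, so $|w|\le\sum|c_{ab}|\le e^{O(Dm)}$, with a constant independent of $c_0$. Since $Dm\le2c_0L+1$, a small enough $c_0$ gives $|w|\lesssim k^{1/4}$.

*Width of the transition.* Put $u=\lambda-a_3\mu$ and $\sigma=\lambda+a_3\mu$. If $u=0$ the last claim is immediate, so assume $u\ne0$. Accuracy and $a_3\le4$ give

$$-6R\le\sqrt\lambda-\sqrt{a_3\mu}\le\sqrt\lambda-\sqrt{a_2\mu}\le6R.\tag{6}$$

Hence $|u|/\sqrt{d\sigma}\lesssim1$. Let $z_\pm=|\sqrt x\pm\sqrt y|/2$. By Lemma A.1, $S$ has the sign of $u$, and

$$z_-\gtrsim\frac{|u|}{\sqrt{d\sigma}},\qquad z_-z_+\gtrsim\min\Big\{\frac{|u|}d,\frac{|u|}{\sqrt{d\sigma}}\Big\}.$$

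By (F3), the denominator of $f$ is of order $D^3$. So on $[0,1]$ the increasing function $f$ satisfies $f(z)\gtrsim\min\{1,Dz\}$ and $1-f(z)\lesssim\min\{1,(Dz)^{-3}\}\le(Dz)^{-2}$. It follows that $|S|\gtrsim\min\{1,Dz_-,D^2z_-z_+\}$, while $1-|S|\le2(1-f(z_-))$. With $\bar r=\sqrt{d\sigma}/D+d/D^2$, we obtain

$$|S|\gtrsim\min\{1,|u|/\bar r\},\qquad 1-|S|\lesssim(\bar r/u)^2.\tag{7}$$

Let $r=\bar r/m^2$, so that $r^2\lesssim\sigma/(L\ell^2)+L^{-2}$. We claim that

$$G(S)\lesssim\min\{1,r^2/u^2\}\ \text{ if }u<0,\qquad 1-G(S)\lesssim\min\{1,r^2/u^2\}\ \text{ if }u>0.\tag{8}$$

For $u<0$, substitute (7) into (4), separately for $|u|\le\bar r$ and $|u|>\bar r$. For $u>0$, we may assume $G(S)<1$. Then (5) forces $m^2S<3$, so by (7) either $u\lesssim r$ or $m\lesssim1$. In the first case (8) is trivial. In the second, $\bar r\lesssim r$ and $1-G(S)\le(1-S)/2\lesssim r^2/u^2$.

*The loss.* Suppose $|u|\ge2g\mu/3$. Then $\sigma\le|u|+8\mu\lesssim|u|/g$, and therefore

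$$|u|\min\{1,r^2/u^2\}\lesssim\frac{\sigma}{L\ell^2|u|}+\frac1L\lesssim\beta.\tag{9}$$

Let $v=\lambda-a_1\mu=u+2g\mu/3$. There are three cases.

- If $v<0$, then $u<0$ and $|u|\ge\max\{|v|,2g\mu/3\}$. By (8) and (9), $vG(S)\ge-O(\beta)$.
- If $u<0\le v$, then $vG(S)\ge0$.
- If $u>0$, then $G(S)\ge1/2$, so $vG(S)\ge u+g\mu/3-u(1-G(S))$. This is at least $u$ when $u\le2g\mu/3$. Otherwise it is at least $u-O(\beta)$ by (8) and (9). ∎

**Proof of Theorem 4.1.** We analyze one of the two rounds. By (F1), step 1 is accurate with probability at least $0.99$. Condition on an accurate outcome. Then $\lambda_i\ge a_2\mu_i$ on $V$, and $\lambda_i\le a_3\mu_i$ outside $V\cup U$. Let $W=e^\epsilon Q(V)$. We have

$$n\,\mathbb EZ=\sum_i(\lambda_i-a_1\mu_i)\,\mathbb Ew(i).$$

*Mean when $H_\epsilon(P\|Q)\le\delta$.* Lemma 4.2 gives $\mathbb EZ\le16^{m-1}\delta-gW/3$. If $m\ge2$ and $\delta>0$, then $\ell\ge10m$, so $\eta/\delta\ge e^{10m}-2\ge8\cdot16^{m-1}$. In all cases, therefore,

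$$\mathbb EZ\le\delta+\eta/8-gW/3.$$

*Mean when $H_{\epsilon+\gamma}(P\|Q)>\delta+\eta$.* The event $A$ attaining this divergence has $e^{\epsilon+\gamma}Q(A)\le1$. Hence

$$\frac1n\sum_i(\lambda_i-a_3\mu_i)_+=H_{\epsilon+\gamma+\eta/4}(P\|Q)>\delta+\eta-(e^{\eta/4}-1)\ge\delta+\eta/2.$$

On $V$ we have $\lambda_i-a_1\mu_i\ge(\lambda_i-a_3\mu_i)_++g\mu_i/3$. By Lemma 4.2, the total loss on $U$ is $O(k\beta/n)$, which is at most $\eta/8$ for large $C_1$. Thus

$$\mathbb EZ\ge\delta+3\eta/8+gW/3.$$

In both cases $\mathbb EZ$ lies on the correct side of $\tau$, at a distance $\Gamma\ge\eta/8+gW/3$.

*Variance.* Lemma 4.2 also gives $\mathbb EZ\ge P(V)-4W-\eta/8$, so $P(V)\lesssim\delta+\Gamma+W$. For $i\in U$, (6) and $\sqrt{a_3}-\sqrt{a_2}\ge g/12$ imply

$$\lambda_i+\mu_i\lesssim L/g^2,\qquad|\lambda_i-a_1\mu_i|\lesssim L/g.$$

The values $w(i)$ are independent, $w(i)^2\lesssim\sqrt k$, and $N\ge e^\epsilon n$. Therefore

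$$\operatorname{Var}(\mathbb E[Z\mid w])\lesssim\frac{k^{3/2}L^2}{g^2n^2},$$

$$\operatorname{Var}(Z\mid w)\le\frac1N\sum_iw(i)^2(p_i+\kappa^2q_i)\lesssim\frac{\delta+\Gamma}N+\frac Wn+\frac{k^{3/2}L}{g^2n^2}.$$

We have $gn\ge C_1k/(\eta L^3)\gtrsim C_1/\eta$, $\;N\ge C_1\delta/\eta^2$ and $L^8\lesssim\sqrt k$. So every term is $O(\Gamma^2/C_1)$. For large $C_1$, Chebyshev's inequality bounds the error probability by $0.01$.

Finally, stop a round if it requests more than $100$ times its expected number of samples. Each round then errs with probability at most $0.03$ and uses $O(N)$ samples, which proves (1). ∎

### A.3 The lower bound

**Proof of Lemma 5.2.** Let $\delta_0=\min\{\delta,\eta\}$ and $\omega=\delta-\delta_0$. Given a pair on $k-2$ outputs, modify the mechanism to reveal the dataset with probability $\omega$, using two new outputs. This changes every hockey-stick divergence $H$ to $\omega+(1-\omega)H$. A tester for our problem therefore distinguishes $\bar H_\epsilon\le\delta_0$ from $\bar H_{\epsilon+\gamma}\ge5\eta$ on $k-2$ outputs.

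Let $K=\lfloor(k-3)/2\rfloor$, $N=c_1K\rho/(20\eta)$ and $c_2=c_1/10^5$. If $N\le1000$, the claim follows from $n^*\ge1$. So assume $N>1000$.

Draw $K$ independent pairs $(\lambda_i,\mu_i)$ from one of the priors. For each $i$ create two outputs, with $(P,Q)$-weights $(\lambda_i,\mu_i)$ and $(\mu_i,\lambda_i)$. Add one output with weights $(N,N)$. Both total weights equal $T=N+\sum_i(\lambda_i+\mu_i)$, and dividing by $T$ defines $P$ and $Q$.

Under $\Pi_0$, condition (d) gives $\bar H_\epsilon=\sum_i\xi_i/T\le\delta_0$ with probability at least $0.99$, by a union bound or Markov's inequality. Under $\Pi_1$, condition (c) gives with probability at least $0.98$ that $T\le2N$ and that at least $c_1K/2$ pairs have violation at least $\rho$. In that case $\bar H_{\epsilon+\gamma}\ge c_1K\rho/(4N)=5\eta$.

Now observe independent Poisson counts whose means are these weights. Listed in random order, they provide at least $N/2$ independent samples from each of $P$ and $Q$, with probability at least $0.99$.

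The four counts of pair $i$ have mean vector $(\lambda_i,\mu_i,\mu_i,\lambda_i)$. By (a) and (b), inequality (3) applies with $M=64L$, and its right side is at most $4\cdot2^{-J}$. By Cauchy–Schwarz, the two laws of these four counts are within $2^{-J/2}$ in total variation. The two laws of all the counts are thus within $K2^{-J/2}\le0.01$. Hence no tester with at most $N/2$ samples exists. ∎

**Proof of Lemma 5.3.** By (F4) with $\omega(z)=z/a$ on $[a,1]$, it suffices to show that $|p(0)|\le8$ whenever $\deg p\le J$ and $|p|\le\omega$.

Suppose $p(0)=M>8$, and let $q(z)=(M-p(z))/z$. This polynomial has $|q|\le2M/a$ on $[a,1]$, and

$$q(a)-q(2a)\ge(M/2-2)/a>M/(4a).$$

Markov's inequality on $[a,1]$ gives $|q'|\le8J^2M/a$. So the same difference is at most $8J^2M=M/(8a)$, a contradiction. ∎

**Proof of Lemma 5.4.** Define

$$\omega(z)=\begin{cases}1+(dz/m)^2,&z\in[-1,0],\\ e^m\big(1+(z/z_0)^2\big),&z\in(0,1].\end{cases}$$

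We have $\omega\ge(dz/m)^2$ everywhere, and $\omega\ge e^m\max\{1,z/z_0\}$ for $z>0$. All four conclusions therefore follow from (F4) once we show that $|p(z_0)|\lesssim1$ whenever $\deg p\le d$ and $|p|\le\omega$.

Let $s$ be the largest odd integer not exceeding $d/m$, so that $s\ge d/(3m)$. Put $q=ph_s^2$, which has degree at most $3d$. By (F3),

$$|q|\le10\ \text{ on }[-1,0],\qquad|q|\le10m^4e^m\ \text{ on }[-1,1],\qquad|p(z_0)|\lesssim|q(z_0)|.$$

By (F2), $|q|\le10m^4e^{4m}$ on the complex disc $|z|\le m/d$. Let $\tilde q$ be the Taylor polynomial of $q$ at $0$ of degree $20m$. On $|z|\le m/(2d)$, which contains $z_0$, Cauchy's estimates give

$$|q-\tilde q|\le10m^4e^{4m}2^{-20m}\le1.$$

Thus $|\tilde q|\le11$ on $[-m/(2d),0]$. The affine map of this interval onto $[-1,1]$ sends $z_0$ to $1+4/m^2$. By (F2),

$$|\tilde q(z_0)|\le11\,T_{20m}(1+4/m^2)\le11e^{20\sqrt8}.$$

Hence $|p(z_0)|\lesssim1$. ∎

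**Proof of Theorem 5.1.** We prove the three terms separately. Constants may depend on $\epsilon_0$.

*The term $\delta/\eta^2$.* Let $\delta>0$. Consider the mechanisms that reveal the dataset with probability $\delta$ or $\delta+2\eta$, and otherwise return a constant. The $\chi^2$-divergence of one run of the second from one run of the first is at most $8\eta^2/\delta$. So $n^*\gtrsim\delta/\eta^2$.

For the other two terms, choose $B>0$ and set $\lambda=\mu+(e^\epsilon-1)B$. Then

$$\xi=(e^\epsilon-1)(B-\mu)_+,\qquad\lambda-e^{\epsilon+\gamma}\mu=(e^\epsilon-1)(B-\mu)-e^\epsilon(e^\gamma-1)\mu.\tag{10}$$

Taking $\lambda_*=\mu_*+(e^\epsilon-1)B$, condition (b) holds whenever $(\mu-\mu_*)^2/\mu_*\le16L$.

*The term $e^\epsilon k/(\eta L)$.* Draw $z$ from the laws of Lemma 5.3. Put $\mu=Lz$, $B=La$, $\mu_*=L$ and $\rho=(e^\epsilon-1)B\asymp e^\epsilon/L$.

Conditions (a) and (b) hold. Under $\pi_0$ we have $\mu\ge B$, so $\xi=0$. Under $\pi_1$ the atom at zero has violation $\rho$, and $\mathbb E_1(\lambda+\mu)\le32B+\rho\le c_2\rho/\eta$ when $\eta_0$ is small. Lemma 5.2 gives the term.

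*The term $e^\epsilon k/(\eta(\eta+\gamma)L\ell^2)$.* Draw $z$ from the laws of Lemma 5.4 with $d=2J$ and $m=\lceil\ell\rceil+m_0$, where $m_0$ is a large absolute constant. For large $k$ we have $m\le d$.

Let $t=1-e^{-\epsilon}$ and $\theta=C_2(\eta+\gamma)/t$, with $C_2\ge4$ a large absolute constant. We may assume $\theta m^2\le1$, since otherwise this term is dominated by the previous one. Set

$$B=Lz_0^2/\theta^2,\qquad\mu=(\sqrt B-\sqrt L\,z)^2=B(1-\theta z/z_0)^2,\qquad\rho=e^\epsilon t\theta B/2.$$

We check the conditions of Lemma 5.2.

- (a) This holds because $\lambda$ and $\mu$ are quadratic in $z$.
- (b) With $\mu_*=(\sqrt B+\sqrt L)^2$ we have $0\le\mu_*-\mu\le4\sqrt{L\mu_*}$.
- (c) At $z=z_0$ we have $B-\mu\ge\theta B$. By (10), the violation there is at least $e^\epsilon B(t\theta-2\gamma)\ge\rho$. Also $\mathbb E_1\mu\lesssim B(1+\theta^2m^4)\lesssim B$, so $\mathbb E_1(\lambda+\mu)\lesssim e^\epsilon B$. This is at most $c_2\rho/\eta$ for large $C_2$.
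- (d) By (10), $\xi\le4\rho z_+/z_0$. Hence $\Pi_0(\xi>0)$ and $\mathbb E_0\xi/\rho$ are both $O(e^{-m_0}e^{-\ell})$. Either $e^{-\ell}=1/k$ or $e^{-\ell}\le\min\{1,\delta/\eta\}$, so (d) holds for large $m_0$.

Since $\rho\asymp e^\epsilon/((\eta+\gamma)L\ell^2)$, Lemma 5.2 completes the proof. ∎

### A.4 Proof of Theorem 6.1

**Part 1.** The polynomial $\varphi=(1+T_{2j})/(4j^2)$ shows that $r_j\le1/(2j^2)$. Conversely, (2) forces $|b|\le c$, and hence $0\le\varphi\le2c$ on $[-1,1]$. By (F2), $j^{-2}\le\varphi(1+j^{-2})\lesssim c$.

The convex quadratic $(z-1+\sqrt2)^2/(4\sqrt2)$ and its chord over $[-1,1]$ show that $r_1\le(\sqrt2-1)/2$. For the reverse bound, consider the mean-zero law on $\{1\pm\sqrt2\}$. It has the same first two moments as the uniform law on $\{\pm1\}$, and it has $\mathbb E(z-1)_+=(\sqrt2-1)/2$. Integrating the two inequalities of (2) against these two laws gives $c\ge(\sqrt2-1)/2$.

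**Part 2, upper bound.** Choose $c\in(r_j,r)$ and $\varphi,b$ satisfying (2). Let $\zeta>0$ be a small constant, and put $\psi(z)=\varphi(z)+\zeta(1+z^2)^j$. Write $s_i=(p_i+q_i)/2$, $\Delta_i=(p_i-q_i)/2$ and $t=\tanh(\epsilon/2)$, so that

$$p_i-e^\epsilon q_i=(e^\epsilon-1)(\Delta_i/t-s_i).$$

Obtain counts $X_i\sim\mathrm{Poi}(n_0s_i)$ with $n_0=kR^2/\zeta^2$, and set $\hat s_i=(\sqrt{X_i}+R)^2/n_0$. By (F1) and the triangle inequality in $\ell_2$, with probability at least $0.99$,

$$\hat s_i\ge\max\{s_i,\zeta^2/k\}\ \text{ for all } i,\qquad\sum_i\hat s_i\le(1+2\zeta)^2.$$

Condition on such an outcome, and define

$$z_i=\frac{\Delta_i}{t\hat s_i},\qquad F_i=\hat s_i(1+z_i^2)^j,\qquad F=\sum_iF_i\ge1,\qquad\Psi=\sum_i\hat s_i\psi(z_i).$$

If the pair is $\epsilon$-DP, then $|z_i|\le1$ for all $i$. Since $\sum_i\hat s_iz_i=0$, this gives $\Psi+\zeta F\le c+O(\zeta)$. If instead $H_\epsilon(P\|Q)>r\epsilon$, then as $k\to\infty$,

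$$\Psi-\zeta F\ge\sum_i(\Delta_i/t-\hat s_i)_+\ge r-o(1)-O(\zeta).$$

For small $\zeta$ it therefore suffices to estimate $\Psi$ within $\zeta F$ and compare the estimate with $(c+r)/2$.

Take $2j$ independent Poisson batches from $P$ and $Q$, each of mean size $n=Ck^{1-1/(2j)}/\epsilon^2$. Each batch gives an unbiased estimate of $z_i$ with variance $O(1/(n\epsilon^2\hat s_i))$, independently across $i$. Estimate each power of $z_i$ by multiplying estimates from distinct batches. The resulting $\hat\Psi$ is unbiased, and with constants depending on $j$, $\varphi$ and $\zeta$,

$$\operatorname{Var}\hat\Psi\lesssim\sum_{l=1}^{2j}\sum_i\frac{\hat s_i^{\,2-l}(1+z_i^2)^{2j-l}}{(n\epsilon^2)^l}\lesssim\sum_{l=1}^{2j}\frac{k^{l-l/j}}{(n\epsilon^2)^l}\sum_iF_i^{2-l/j}.$$

Hölder's inequality gives $\sum_iF_i^{2-l/j}\le k^{l/(2j)}F^2$. So the variance is $O(F^2/C)$, and Chebyshev's inequality applies for large $C$. We run the test in both directions and truncate the Poisson sample sizes as before. The assumption on $\epsilon$ ensures $n_0\lesssim n$.

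**Part 2, lower bound.** Fix $r'\in(r,r_{j-1})$. We first show that for some $M$, no polynomial of degree at most $2j-1$ satisfies (2) with $c=r'$ and with $\mathbb R$ replaced by $[-M,M]$. Such polynomials are bounded by $2r'$ on $[-1,1]$, and have $|b|\le r'$. If they existed for every $M$, a subsequential limit would satisfy (2). Being nonnegative, it would have degree at most $2j-2$, contradicting $r'<r_{j-1}$.

We claim that there are mean-zero laws $\pi_0$ on $[-1,1]$ and $\pi_1$ on $[-M,M]$ with the same first $2j-1$ moments and $\mathbb E_1(z-1)_+\ge r'$. Otherwise, the compact convex set of vectors

$$\big((\mathbb E_1z^l-\mathbb E_0z^l)_{1\le l<2j},\ \mathbb E_0z,\ \mathbb E_1(z-1)_+\big),$$

taken over all laws on these two intervals, misses the ray $\{(0,0,y):y\ge r'\}$. Strict separation gives $\alpha\ge0$, $b\in\mathbb R$ and a polynomial $\varphi$ of degree less than $2j$ such that, for all such laws,

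$$\mathbb E_1[\alpha(z-1)_+-\varphi(z)]+\mathbb E_0[\varphi(z)-bz]<\alpha r'.$$

Point masses at zero show that $\alpha>0$. Dividing by $\alpha$ and adding a constant to $\varphi$ yields a polynomial of the kind just excluded. This proves the claim.

Scale both laws by a factor slightly below $1$, keeping $\mathbb E_1(z-1)_+>r$. Let $t=\epsilon/2$. Draw $z_1,\dots,z_k$ independently from one of the laws, and set $p_i\propto1+tz_i$ and $q_i\propto1-tz_i$. The average of the $z_i$ tends to zero in probability. So with probability $1-o(1)$, uniformly in $i$,

$$k(p_i-e^\epsilon q_i)=\epsilon(z_i-1+o(1)),\qquad k(q_i-e^\epsilon p_i)=\epsilon(-z_i-1+o(1)).$$

With probability $1-o(1)$, the pair is thus $\epsilon$-DP under $\pi_0$ and has $\bar H_\epsilon>r\epsilon$ under $\pi_1$.

Observe Poisson counts with means $B(1\pm tz_i)$, where $B=c'k^{-1/(2j)}/\epsilon^2$ and $c'$ is a small constant. With probability $1-o(1)$ they provide $Bk/2$ samples from each distribution.

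Let $\mathsf M_0,\mathsf M_1$ be the laws of the two counts of one output, and put $B'=Be^{-t^2}$. Jensen's inequality and $\mathbb E_0\log(1\pm tz)\ge-t^2$ give

$$\mathsf M_0\ge e^{-2(B-B')}\mathsf P_{(B',B')}\ge\tfrac12\mathsf P_{(B',B')}.$$

Apply (3) with $u^*=(B',B')$ and $\|\phi\|^2\lesssim B\epsilon^2$. It yields

$$\chi^2(\mathsf M_1\|\mathsf M_0)\lesssim(B\epsilon^2)^{2j}=(c')^{2j}/k.$$

For small $c'$, the $k$-fold products are within $0.01$ in total variation. Hence $n^*\gtrsim Bk\asymp k^{1-1/(2j)}/\epsilon^2$.

**Part 3.** The upper bound follows from Theorem 4.1, because $\eta L^2\le1$.

For the lower bound, repeat the last construction in the proof of Theorem 5.1 with $t=1$ and with the constant $\lambda=\lambda_*=e^\epsilon B$. For small $c$ we have $\theta m^2\le\theta/z_0=C_2\eta dm\le\epsilon$. Hence $\mu\le B(1+\epsilon)^2\le e^\epsilon\lambda$, so there is no violation in the reverse direction. Thus (10) holds with $e^\epsilon-1$ replaced by $e^\epsilon$. Conditions (a)–(d) follow as before, now with absolute constants, and $\rho\asymp1/(\eta L^3)$. Lemma 5.2 gives the claim. ∎
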